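# A SHORT CONVERGENCE PROOF FOR TWO SUBGRADIENT EXTRAGRADIENT-TYPE ALGORITHMS FOR MONOTONE VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the weak and strong convergence theorems of Zhang and Chen for two subgradient extragradient-type algorithms. As in their work, the inclusion involves a maximally monotone operator and an inverse strongly monotone operator with a common zero, and their stepsize conditions are assumed. Both theorems come from one observation: the half-space step moves the current point closer to its forward-backward image. An example shows that, for weak convergence under these stepsize conditions, solvability of the inclusion cannot replace the common zero.

**Keywords.** Subgradient extragradient-type algorithm; Monotone variational inclusion; Common zero; Minimum-norm solution.

## 1. INTRODUCTION

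Let $A:H\to2^H$ be a maximally monotone operator on a real Hilbert space $H$, and let $f:H\to H$ be monotone. We study the problem of finding $x^*\in H$ with
$$0\in A(x^*)+f(x^*). \tag{1.1}$$
When $A$ is the normal cone of a nonempty closed convex set $C$, this is the variational inequality for $f$ on $C$.

For variational inequalities, Korpelevich's extragradient method [7] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [3] showed that a half-space can take the place of $C$ in the second projection. Dong, Jiang and Gibali [4] combined this idea with the stepsize of the projection and contraction method of He [5] and Sun [12]; see also Cai, Gu and He [2]. Strongly convergent versions were studied by Thong and Gibali [15].

Zhang and Chen [17] extended the method of [4] to (1.1), assuming that $f$ is inverse strongly monotone and shares a zero with $A$. They proved weak convergence for one algorithm and strong convergence for another. Their descent inequality, like that of [4], results from a chain of cross-term estimates and carries an auxiliary squared remainder. They identify weak limits through the maximal monotonicity of $A+f$. For strong convergence, they use the remainder to control the length of a step, and apply a lemma of He and Yang [6] to two separate recursions.

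We prove both theorems, with no added hypothesis, by a shorter route. Let $x$ be the current point, $y$ its forward-backward image and $z$ the result of the half-space step. We first measure distances to $y$ instead of distances to a solution. Nonexpansiveness of the projection gives
$$\|z-y\|^2\le(1-\kappa)\|x-y\|^2 \tag{1.2}$$
with a fixed $\kappa>0$. By monotonicity, the squared distance to a common zero decreases at least as much as the squared distance to $y$. Thus (1.2) gives both the descent inequality and the bound on the step. The cross-term estimates and the remainder disappear. We also need no maximality theorem for sums, and one recursion suffices for strong convergence.

Several of the ideas have earlier sources. An inequality of the form (1.2), combined with identity (2.2) below, underlies the hybrid proximal extragradient method of Solodov and Svaiter [11]. Monteiro and Svaiter [8] placed Korpelevich's method in that framework; see also [13]. Bounding $\|z-y\|$ by nonexpansiveness is familiar when the two stepsizes are equal; see, e.g., [9]. Our contribution is to make this reasoning work for the unequal stepsizes of [4, 17], where $x-z$ need not be a multiple of an element of $(A+f)(y)$. The last steps of our two convergence proofs are the arguments of Opial [10] and Xu [16], which we write out. Absorbing the residual into the error term, as in (3.8), is also a known device for Halpern-type iterations.

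Section 2 contains the background and a lemma on the solution set. The two theorems are proved in Section 3, and the example is given in Section 4.

## 2. PRELIMINARIES

The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence. We write $G(A)$ for the graph of $A$, and set
$$\Gamma=(A+f)^{-1}(0),\qquad Z=A^{-1}(0)\cap f^{-1}(0).$$

**Definition 2.1.** The operator $f$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if
$$\langle f(x)-f(y),x-y\rangle\ge\beta\|f(x)-f(y)\|^2\quad\text{for all }x,y\in H.$$
The operator $A$ is *maximally monotone* if $(p,q)\in G(A)$ holds exactly when $\langle w-q,x-p\rangle\ge0$ for all $(x,w)\in G(A)$.

We use the following textbook facts [1]. Bounded sequences in $H$ have weakly convergent subsequences. For $\lambda>0$, the resolvent $J_\lambda^A=(I+\lambda A)^{-1}$ is single-valued and defined on $H$. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,p-P_Cx\rangle\le0$ for $p\in C$. For $T=\{\omega\in H:\langle v,\omega-y\rangle\le0\}$, where $v=0$ is allowed,
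$$x-P_Tx\in\{\mu v:\mu\ge0\}\quad(x\in H),\qquad P_T(y+tv)=y\quad(t\ge0). \tag{2.1}$$
Expanding the squares about $y$ gives, for all $x,y,z,u\in H$,
$$\|x-u\|^2-\|z-u\|^2=\|x-y\|^2-\|z-y\|^2+2\langle x-z,y-u\rangle. \tag{2.2}$$

The equality $\Gamma=Z$ in the next lemma is known from Takahashi, Xu and Yao [14]. Here it is a by-product.

**Lemma 2.1.** *Let $A$ be maximally monotone, let $f$ be $\beta$-inverse strongly monotone, and suppose that $Z\ne\emptyset$. If $p_j\rightharpoonup p$, $w_j\in(A+f)(p_j)$ and $w_j\to0$, then $p\in Z$. Moreover, $\Gamma=Z$, and this set is closed and convex.*

*Proof.* A point $p$ belongs to $Z$ if and only if
$$\langle w,x-p\rangle\ge0\ \ \ \forall(x,w)\in G(A),\qquad \langle f(x),x-p\rangle\ge\beta\|f(x)\|^2\ \ \ \forall x\in H. \tag{2.3}$$
This follows from Definition 2.1, on taking $x=p$ in the second inequality to recover $f(p)=0$. Hence $Z$ is closed and convex.

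For $u\in Z$, the monotonicity properties of $f$ and $A$ give
$$\beta\|f(p_j)\|^2\le\langle f(p_j),p_j-u\rangle\le\langle w_j,p_j-u\rangle\to0.$$
So both $f(p_j)$ and $w_j-f(p_j)\in A(p_j)$ tend strongly to $0$. Writing the two inequalities of Definition 2.1 for $x$ and $p_j$ and letting $j\to\infty$, we obtain (2.3). Thus $p\in Z$. The case $p_j=p$, $w_j=0$ shows that $\Gamma\subset Z$, and the reverse inclusion is trivial. $\square$

## 3. THE ALGORITHMS AND THEIR CONVERGENCE ANALYSIS

### 3.1. The weakly convergent algorithm

In this section $A$ is maximally monotone, and we assume the following.

**Condition (i)** The set $A^{-1}(0)\cap f^{-1}(0)$ is nonempty.

**Condition (ii)** For some $\beta>0$, $f$ is $\beta$-inverse strongly monotone.

The hypotheses in [17] also list $\Gamma\neq\emptyset$ and the Lipschitz continuity of $f$, which follow from these two conditions.

---

**Algorithm 1** ([17, Algorithm 2])

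**Initialization:** Choose $\gamma\in(0,2)$ and $x_0\in H$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Put $y_k=J_{\lambda_k}^A(x_k-\lambda_kf(x_k))$ and $r_k=x_k-y_k$. Stop if $r_k=0$.

**Step 2.** Put
$$v_k=r_k-\lambda_kf(x_k),\qquad d_k=v_k+\lambda_kf(y_k),\qquad \eta_k=\frac{\langle r_k,d_k\rangle}{\|d_k\|^2},$$
$$T_k=\{\omega\in H:\langle v_k,\omega-y_k\rangle\le0\},\qquad z_k=P_{T_k}\big(x_k-\gamma\eta_k\lambda_kf(y_k)\big).$$

**Step 3.** Put $x_{k+1}=z_k$.

---

Our $d_k$ is the vector $d(x_k,y_k)$ of [17]. By the definition of the resolvent,
$$v_k\in\lambda_kA(y_k),\qquad d_k\in\lambda_k(A+f)(y_k). \tag{3.1}$$
If $r_k=0$, then $d_k=0$ and $x_k=y_k\in\Gamma$. As in [17], the convergence theorems concern runs that do not stop.

**Definition 3.1** ([17]). The *stepsize conditions* hold if there are $c_1,c_2\in(0,1)$ and $\underline\lambda>0$ such that, for all $k$,
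$$\langle r_k,d_k\rangle\ge c_1\|r_k\|^2,\qquad\eta_k\ge c_2,\qquad\lambda_k\ge\underline\lambda. \tag{3.2}$$

The first inequality ensures that $d_k\ne0$ in Step 2. Set $\kappa=c_1c_2\gamma(2-\gamma)\in(0,1)$. The next two lemmas do not use Step 3, so they will apply to both algorithms.

**Lemma 3.1.** *Under Conditions (i), (ii) and the stepsize conditions,*
$$\|z_k-y_k\|^2\le(1-\kappa)\|r_k\|^2, \tag{3.3}$$
*and, for every $u\in\Gamma$,*
$$\|z_k-u\|^2\le\|x_k-u\|^2-\kappa\|r_k\|^2. \tag{3.4}$$

*Proof.* Drop the index $k$ and put $t=\gamma\eta>0$. The point $z$ is the projection of $x-t\lambda f(y)$ onto $T$, and by (2.1), $y$ is the projection of $y+tv$. The two points being projected differ by $r-td$. Since $P_T$ is nonexpansive and $\eta\|d\|^2=\langle r,d\rangle$,
$$\|z-y\|^2\le\|r-td\|^2=\|r\|^2-\gamma(2-\gamma)\eta\langle r,d\rangle\le(1-\kappa)\|r\|^2.$$

By (2.1) again, $x-z=t\lambda f(y)+\mu v$ for some $\mu\ge0$. As $u\in\Gamma=Z$ and $v\in\lambda A(y)$, monotonicity gives $\langle f(y),y-u\rangle\ge0$ and $\langle v,y-u\rangle\ge0$. Hence $\langle x-z,y-u\rangle\ge0$, and (3.4) follows from (2.2) and (3.3). $\square$

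**Lemma 3.2.** *Under the same assumptions, if $x_{k_j}\rightharpoonup p$ and $r_{k_j}\to0$, then $p\in\Gamma$.*

*Proof.* From $\eta_k\ge c_2$ and the Cauchy–Schwarz inequality, $\|d_k\|/\lambda_k\le\|r_k\|/(c_2\underline\lambda)$. In view of (3.1), Lemma 2.1 applies with $p_j=y_{k_j}$ and $w_j=d_{k_j}/\lambda_{k_j}$. $\square$

**Theorem 3.1** ([17, Theorem 3.1]). *Under Conditions (i), (ii) and the stepsize conditions, the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 1 have a common weak limit, which solves (1.1).*

*Proof.* By (3.4), $\|x_k-u\|$ is nonincreasing for each $u\in\Gamma$, and $\sum_k\|r_k\|^2<\infty$. So $\{x_k\}$ is bounded, and its weak sequential cluster points lie in $\Gamma$ by Lemma 3.2. If $p$ and $q$ are two such points, then $\|x_k-p\|^2-\|x_k-q\|^2$ converges, and hence so does $\langle x_k,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. Therefore $x_k\rightharpoonup p$ and $y_k=x_k-r_k\rightharpoonup p$. $\square$

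### 3.2. The strongly convergent algorithm

The second algorithm uses two more parameter sequences.

**Condition (iii)** There is $a>0$ such that $\alpha_k\in(0,1)$ and $a\le\beta_k\le1-\alpha_k$ for all $k$. Moreover, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

This is implied by Condition (iv) of [17], which requires $\{\beta_k\}\subset(a,b)\subset(0,1-\alpha_k)$.

---

**Algorithm 2** ([17, Algorithm 3])

Proceed as in Algorithm 1, with the last step changed as follows.

**Step 3.** Put $x_{k+1}=(1-\alpha_k-\beta_k)x_k+\beta_kz_k$.

---

**Theorem 3.2** (cf. [17, Theorem 3.2]). *Under Conditions (i)–(iii) and the stepsize conditions, the sequence $\{x_k\}$ of Algorithm 2 converges strongly to the solution of (1.1) of least norm.*

*Proof.* By Lemma 2.1, $u=P_\Gamma0$ exists, and $\langle u,u-p\rangle\le0$ for all $p\in\Gamma$. Put $s_k=\|x_k-u\|^2$. We have
$$x_{k+1}-u=(1-\alpha_k-\beta_k)(x_k-u)+\beta_k(z_k-u)+\alpha_k(-u). \tag{3.5}$$
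Convexity of $\|\cdot\|^2$ and (3.4) give $s_{k+1}\le(1-\alpha_k)s_k+\alpha_k\|u\|^2$, so $\{x_k\}$ is bounded. By (3.3), $\|z_k-x_k\|\le2\|r_k\|$, and thus
$$\|x_{k+1}-x_k\|\le\alpha_k\|x_k\|+2\|r_k\|. \tag{3.6}$$
Now move the last term of (3.5) to the left, leaving the weight $\alpha_k$ on the zero vector. Convexity and (3.4) give
$$s_{k+1}+2\alpha_k\langle u,x_{k+1}-u\rangle\le\|x_{k+1}-u+\alpha_ku\|^2\le(1-\alpha_k)s_k-a\kappa\|r_k\|^2, \tag{3.7}$$
that is,
$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_k\delta_k,\qquad\delta_k:=2\langle u,u-x_{k+1}\rangle-\frac{a\kappa\|r_k\|^2}{\alpha_k}. \tag{3.8}$$

Fix $\varepsilon>0$, and suppose that $\delta_{k_j}\ge\varepsilon$ along a subsequence. We may assume that $x_{k_j}\rightharpoonup p$. Then
$$a\kappa\|r_{k_j}\|^2\le2\alpha_{k_j}\langle u,u-x_{k_j+1}\rangle\to0.$$
Hence $p\in\Gamma$ by Lemma 3.2, and $x_{k_j+1}\rightharpoonup p$ by (3.6). It follows that $\varepsilon\le2\langle u,u-p\rangle\le0$, a contradiction.

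So there is $N$ such that $\delta_k<\varepsilon$ for $k\ge N$. For these $k$, (3.8) gives $s_{k+1}-\varepsilon\le(1-\alpha_k)(s_k-\varepsilon)$, and therefore
$$s_{k+1}\le\varepsilon+s_N\prod_{i=N}^k(1-\alpha_i).$$
The product tends to $0$ because $\sum_i\alpha_i=\infty$. Since $\varepsilon$ was arbitrary, $s_k\to0$. $\square$

**Remark 3.1.** The proof also covers the variant in [17, Remark 3.1], where $\gamma\eta_k$ is replaced by $1$ and $c_2>\frac12$. Take $t=1$ in Lemma 3.1 and use
$$\|r-d\|^2=\|r\|^2-(2-1/\eta)\langle r,d\rangle.$$
Then (3.3), (3.4) and both theorems hold with $\kappa=c_1(2-1/c_2)$.

## 4. A NUMERICAL EXAMPLE

Lemma 3.1 treats $f(y)$ and $v$ separately, which is possible because $u$ is a zero of both operators. The following example, computed exactly, shows that Theorem 3.1 becomes false if Condition (i) is weakened to $\Gamma\ne\emptyset$.

**Example 4.1.** Let $H=\mathbb C$ with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$, and take
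$$f(x)=(2-9i)x-240,\qquad A(x)=-\tfrac{13}{4}ix+230-45i,\qquad\lambda_k=\tfrac14,\qquad\gamma=\tfrac{85}{96}.$$
The operator $f$ is $\frac2{85}$-inverse strongly monotone. The operator $A$ is affine with skew linear part, so it is maximally monotone. The sum $A+f$ has exactly one zero. The zeros of $f$ and of $A$ have real parts of opposite signs, so $Z=\emptyset$.

Here $d_k=\frac14(2+9i)r_k$. Thus the stepsize conditions hold with $c_1=\frac12$ and $c_2=\eta_k=\frac8{85}$, and $\gamma\eta_k\lambda_k=\frac1{48}$. Write $q_k=x_k-\frac1{48}f(y_k)$. Starting from $x_0=0$, Algorithm 1 gives:

| $k$ | $x_k$ | $y_k$ | $v_k$ | $q_k$ | $x_{k+1}=P_{T_k}q_k$ |
|---|---|---|---|---|---|
| $0$ | $0$ | $-4+8i$ | $64-8i$ | $(44-13i)/12$ | $-5$ |
| $1$ | $-5$ | $0$ | $(230-45i)/4$ | $0$ | $0$ |

To check the first projection, note that $q_0=-5+\frac{13}{96}v_0$ and $\langle v_0,-5-y_0\rangle=0$. For the second, $q_1=y_1\in T_1$. The iterates therefore alternate between $0$ and $-5$ and do not converge.

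## REFERENCES

[1] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Second Edition, Springer, 2017.

[2] X. Cai, G. Gu, B. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, Comput. Optim. Appl. 57 (2014), 339–363.

[3] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318–335.

[4] Q.L. Dong, D. Jiang, A. Gibali, A modified subgradient extragradient method for solving the variational inequality problem, Numer. Algorithms 79 (2018), 927–940; arXiv:1801.00561.

[5] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69–76.

[6] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013 (2013), 1–8.

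[7] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976), 747–756.

[8] R.D.C. Monteiro, B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010), 2755–2787.

[9] N. Nadezhkina, W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 128 (2006), 191–201.

[10] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

[11] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323–345.

[12] D.F. Sun, A class of iterative methods for solving nonlinear projection equations, J. Optim. Theory Appl. 91 (1996), 123–140.

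[13] B.F. Svaiter, A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method, arXiv:1204.1353, 2012.

[14] W. Takahashi, H.K. Xu, J.C. Yao, Iterative methods for generalized split feasibility problems in Hilbert spaces, Set-Valued Var. Anal. 23 (2015), 205–221.

[15] D.V. Thong, A. Gibali, Two strong convergence subgradient extragradient methods for solving variational inequalities in Hilbert spaces, Japan J. Ind. Appl. Math. 36 (2019), 299–321.

[16] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[17] C. Zhang, J. Chen, The subgradient extragradient-type algorithms for solving a class of monotone variational inclusion problems.
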